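# Federated Linear Contextual Bandits with Byzantine Clients and Arbitrary Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated bandit learning is vulnerable to clients that report false data. Existing defenses compare clients with one another, so they require common contexts or a common context distribution. We determine the minimax regret when each client has its own adversarially chosen action sets. With $N$ clients, at most $f$ of them Byzantine, dimension $d$ and horizon $T\ge d^2N^3$, the minimax total regret of the honest clients is
$$\tilde\Theta\big(d\sqrt{NT}+f\sqrt{dT}\big)\qquad\text{for every }0\le f<N.$$
The lower bound holds for one fixed, shared action set. Heterogeneous contexts therefore cost at most logarithmic factors at these horizons. The optimal algorithm takes exponential time. We also give a polynomial-time algorithm that uses $\tilde O(dN)$ messages and has regret $\tilde O(d\sqrt{NT}+d^2f\sqrt T+dN)$.

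## 1 Introduction

In a federated linear bandit, $N$ clients learn a reward model with the help of a server. If all clients are honest, pooling their data lowers the total regret from $\tilde O(dN\sqrt T)$ to $\tilde O(d\sqrt{NT})$, whatever action sets they face (Wang et al., 2020). A single client that fabricates data can destroy this guarantee.

Robust algorithms are known when the clients share their action sets (Mitra et al., 2022) or draw them from one distribution (Jadbabaie et al., 2022). Honest reports then resemble one another, and a median discounts the rest. With arbitrary contexts, a direction may be observed by only a few clients, most of them Byzantine. To our knowledge, the minimax regret in this case has remained open.

A separate line of work studies honest clients with different reward models. Blaser, Li and Wang (2024) run pure exploration, apply pairwise homogeneity tests with a tolerance, and pool data within overlapping cliques of the test graph. Their key observation is that pooled clients need not be identical. Each client within the tolerance adds only a small term to the bias.

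We apply this idea to Byzantine clients, which raises two difficulties. First, the right tolerance depends on how well the federation already predicts a client's rewards, and this is unknown. Second, the few clients that are poorly predicted do not know that they should explore more.

We address the first difficulty by keeping a clique for every candidate model and every tolerance, and letting the cliques compete for weight. We address the second by exploring jointly, since the sum of the clients' actions is still a vector in $\mathbb R^d$. We prove that the resulting algorithm is minimax optimal up to logarithms and an additive term $\tilde O(d^2N^2)$. We then give an efficient alternative with a worse dependence on $d$.

## 2 Related Work

**Byzantine Federated Bandits:** The closest work is Mitra et al. (2022). For $f<N/2$ and finite action sets common to all clients, they obtain regret $\tilde O((\sqrt N+f)\sqrt{dT})$, hiding logarithms of the number of actions. Their lower bound on the cost of corruption is $\Omega(f\sqrt T)$. We remove the common action sets and the honest majority, and show that the factor $\sqrt d$ is necessary for general action sets.

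Jadbabaie et al. (2022) obtain $\tilde O(dNT^{3/4})$ with $O(\sqrt T)$ communication rounds, for action sets that are i.i.d. across clients. They also count the uncorrupted rounds of intermittently corrupted clients, which we do not. Chen et al. (2023) use cliques of confidence intervals in tabular reinforcement learning. Kwon et al. (2022) study tabular contextual bandits with a common context distribution, and our lower bound adapts their mixture attack.

**Robust Collaborative Learning:** Christiano (2016) studies full-information prediction with dishonest users. He uses specialists (Freund et al., 1997) that choose which users to advise, and he accounts for the weight they lose to volatility. Our weighting scheme builds on his. His bound on the cost of $f$ dishonest users has order $\sqrt{fNT}$, whereas our tests give a cost linear in $f$, under bandit feedback. In offline regression with outlier tasks, the transfer guarantee of Kim (2026) requires each task's covariance to be dominated by a moderate multiple of the inlier average. We need no such condition.

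Our action rule follows the estimation-to-decisions principle (Foster et al., 2021). Its analysis extends the rank argument of Russo and Van Roy (2016).

## 3 Methodology

We state the problem, describe the optimal algorithm and its guarantees, and then present the efficient alternative.

### 3.1 Problem Setting

An unknown set $B\subseteq[N]$ of Byzantine clients is fixed in advance. A bound $f<N$ on $|B|$ is known. The honest clients are $H=[N]\setminus B$.

In round $t$, each honest client $i$ receives a nonempty compact subset $\mathcal A_{t,i}$ of the unit ball of $\mathbb R^d$. The clients act simultaneously. Client $i$ plays $x_{t,i}\in\mathcal A_{t,i}$ and observes $y_{t,i}=\langle x_{t,i},\theta_i^*\rangle+\eta_{t,i}$. Clients may communicate with a trusted server before and after acting.

An adversary chooses the action sets and the Byzantine messages. It knows everything that has happened so far, including the honest rewards of the current round once they are drawn. The regret is
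$$R_T=\sum_{t=1}^T\sum_{i\in H}\max_{x\in\mathcal A_{t,i}}\langle x-x_{t,i},\theta_i^*\rangle .$$

**Assumption 1 (Proximity of honest clients).** There is a $\theta^*$ such that $\|\theta_i^*-\theta^*\|\le\epsilon:=1/\sqrt{NT}$ for all $i\in H$. All these vectors have norm at most one.

**Assumption 2 (Noise).** Each $\eta_{t,i}$ is $1$-sub-Gaussian, conditionally on the history through the actions of round $t$ and on $\eta_{t,j}$ for honest $j<i$.

Assumption 1 covers identical models, and also a single cluster in the sense of Blaser et al. (2024). We assume neither context regularity nor separation. We write $\|x\|_A=\sqrt{x^\top Ax}$ and set
$$L=10\log(4NT),\quad Y=2\sqrt L,\quad \beta=3\sqrt{dL},\quad \lambda=\frac1{16Y^2},\quad D=\sqrt{dN}+f,\quad \gamma=\frac{\sqrt{dT}}{L^2D}.$$
Note that $L>13$ and $Y>7$.

### 3.2 Algorithm: CliqueBandit

Clients report their action sets and rewards, and the server assigns actions. A malformed action set is replaced by $\{0\}$ and a malformed reward by $0$. Let $\Theta$ be an $\epsilon$-net inside the unit ball, with $|\Theta|\le(3/\epsilon)^d$. Let $a_{t,i}(\theta)$ be a maximizer of $\langle x,\theta\rangle$ over $\mathcal A_{t,i}$.

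**Pure Exploration.** Let $V_i=I+\sum xx^\top$ and $b_i=\sum xy$, summed over the past exploration rounds of client $i$. Its compatible models and candidate actions are
$$\Theta_{t,i}=\{\theta\in\Theta:\|\theta-V_i^{-1}b_i\|_{V_i}\le\beta\},\qquad \mathcal X_{t,i}=\{a_{t,i}(\theta):\theta\in\Theta_{t,i}\}.$$
If $\Theta_{t,i}$ is empty, the client plays arbitrarily and is ignored. If some candidate has $2\beta\|x\|_{V_i^{-1}}>1/N$, the client *explores* by playing the candidate with the largest $\|x\|_{V_i^{-1}}$. Otherwise it is *ready*. Let $\mathcal R_t$ be the set of ready clients.

**Overlapping Clusters.** A cluster $e$ has a center $\theta_e\in\Theta$, a set of members and a weight $w_t(e)$. There are two families, and each initially shares weight $1/2$ uniformly.

- For each $\theta\in\Theta$ and $S\subseteq[N]$ with $|S|\ge N-f$, the *fixed cluster* $(\theta,S)$ always has members $S$.
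- For each $\theta\in\Theta$ and tolerance $c\in\{1,\frac12,\dots,2^{-\lfloor\log_2N\rfloor}\}$, the *tested cluster* $(\theta,c)$ starts with all clients.

Client $i$ is *active* in $e$ if it is ready, it is a member of $e$, and $\theta_e\in\Theta_{t,i}$. Every ready client is active in some fixed cluster. Its model $\bar\theta_{t,i}$ is the $w_t$-weighted average of the centers of the clusters in which it is active.

After the rewards arrive, set for each active pair
$$g_{t,i}(e)=\langle x_{t,i},\theta_e-\bar\theta_{t,i}\rangle,\qquad u_{t,i}(e)=g_{t,i}(e)\cdot\operatorname{clip}_{[-Y,Y]}\big(y_{t,i}-\langle x_{t,i},\bar\theta_{t,i}\rangle\big).$$
Both are zero for inactive pairs. Ready clients will play candidates, so
$$|g_{t,i}(e)|\le 1/N,\qquad |u_{t,i}(e)|\le Y/N.\tag{1}$$
The weights follow the Prod update (Cesa-Bianchi et al., 2007):
$$w_{t+1}(e)=w_t(e)\Big(1+\lambda\sum_iu_{t,i}(e)\Big).\tag{2}$$

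**Homogeneity Tests.** Each tested cluster keeps the running sums
$$F_i=\sum_s g_{s,i}^2,\qquad U_i=\sum_s u_{s,i},\qquad U_{ij}=\sum_s u_{s,i}u_{s,j}\quad(i\ne j).$$
After each round it removes members permanently by three rules.

- **(T1)** Remove $i$ if $F_i\ge c^2$.
- **(T2)** Remove $i$ if $U_i<-2cY$.
- **(T3)** While two members have $U_{ij}>2cY^2/N$, remove both.

The survivors form a clique of the pairwise test (T3). Rule (T2) limits the evidence one client can supply against the center. Rule (T3) stops a coalition from draining the cluster's weight with coordinated noise.

**Joint Action Selection.** Let $\mathcal M_t$ contain the pairs $m=(\theta,S)$ such that $S\subseteq\mathcal R_t$, $|\mathcal R_t\setminus S|\le f$, and $\theta\in\Theta$ lies in $\Theta_{t,i}$ for all $i\in S$. For $\mathbf x\in\prod_{i\in\mathcal R_t}\mathcal X_{t,i}$, put $g_i=\langle x_i,\theta-\bar\theta_{t,i}\rangle$ and
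$$Q_t(\mathbf x,m)=\Big(\sum_{i\in S}|g_i|\Big)^2+(f+1)\sum_{i\in S}g_i^2 .$$
The server draws the ready clients' actions from a distribution $p$ attaining
$$\min_p\max_{m\in\mathcal M_t}\ \mathbb E_{\mathbf x\sim p}\Big[\sum_{i\in S}\langle a_{t,i}(\theta)-x_i,\theta\rangle-\gamma Q_t(\mathbf x,m)\Big].\tag{3}$$
This is a finite zero-sum game. If $\mathcal M_t$ is empty, any candidates are played.

> **Algorithm 1: CliqueBandit.** In each round:
> 1. Collect the action sets and assign the exploration actions.
> 2. Compute $\bar\theta_{t,i}$ for $i\in\mathcal R_t$, and draw these clients' actions by (3).
> 3. Collect the rewards and update $(V_i,b_i)$ for the exploring clients.
> 4. Update the weights by (2), and apply (T1)–(T3).

### 3.3 Theoretical Results

Fix $\theta^\circ\in\Theta$ within $\epsilon$ of $\theta^*$. The prediction error of client $i$ is
$$\mathcal E_i=\sum_{t:\,i\in\mathcal R_t}\langle x_{t,i},\theta^\circ-\bar\theta_{t,i}\rangle^2 .$$

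**Theorem 1 (Estimation Error).** With probability at least $1-(NT)^{-2}$, we have $\theta^\circ\in\Theta_{t,i}$ for all $t$ and all $i\in H$, and
$$\sum_{i\in H}\mathcal E_i=O\big(L^2(d+f)\big),\qquad \sum_{i\in H}\sqrt{\mathcal E_i}=O\big(L^2(\sqrt{dN}+f)\big).$$

The proof is in Appendix B. The fixed clusters give the first bound. Cauchy–Schwarz would turn it into the second with $\sqrt{fN}$ in place of $f$, and the tested clusters remove that loss. The next lemma, proved in Appendix C, lets us use the sharper bound without knowing which clients have large errors.

**Lemma 2 (Joint Exploration).** If $\mathcal M_t\neq\emptyset$, the value of (3) is at most $4d/\gamma$.

**Theorem 3 (Regret).** For all $d,N,T\ge1$ and $0\le f<N$, CliqueBandit satisfies
$$\mathbb E R_T=O\Big(L^2\big(d\sqrt{NT}+f\sqrt{dT}+d^2N^2\big)\Big).$$

**Theorem 4 (Lower Bound).** Let $T\ge d^2$ and $0\le f<N$. For every algorithm there is an instance, with identical honest models and every action set equal to the unit ball, on which
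$$\mathbb E R_T=\Omega\Big(d\sqrt{NT}+\frac{f\sqrt{dT}}{\log(16NT)}\Big).$$

These theorems are proved in Appendices D and E.

**Remark 5.** In Theorem 3, the first term is the regret of an honest federation, the second is the cost of the Byzantine clients, and the third pays for pure exploration. The third is at most the first when $T\ge d^2N^3$. In that range Theorems 3 and 4 match up to logarithms.

We read this rate in three cases. **Case 1 – Few Byzantine clients:** If $f\le\sqrt{dN}$, the regret is $\tilde O(d\sqrt{NT})$, as if all clients were honest. **Case 2 – Many Byzantine clients:** If $f>\sqrt{dN}$, each costs $\tilde\Theta(\sqrt{dT})$. This equals the price that Mitra et al. (2022) pay with common action sets. **Case 3 – Honest minority:** If a tenth of the clients are honest, their average regret is $\tilde O(d\sqrt{T/N}+\sqrt{dT})$, against $\tilde\Theta(d\sqrt T)$ for learning alone.

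### 3.4 An Efficient Alternative: TierBandit

CliqueBandit takes exponential time and sends raw data in every round. TierBandit shares only weighted sufficient statistics. It limits the influence of each client, and moves clients that exhaust their allowance to a smaller federation.

Let $k=\lceil2dL\rceil$. There is one tier for each capacity $n\in\{N,N/2,N/4,\dots\}$ with $n\ge\max\{1,4f(k+1)\}$. Clients start in the largest tier. A client with no tier left runs LinUCB alone. Each tier keeps its own data and a model $(\bar\theta,W)$, initially $(0,I)$. It uses the parameters
$$\rho=(k+1)/n,\qquad \sigma=3\sqrt{\rho L},\qquad \alpha=3(\beta+f\sigma).$$

> **Algorithm 2: One tier of TierBandit.**
>
> *Client $i$*, starting from $V_i=0$ and $b_i=0$:
> 1. Play an $x$ maximizing $\langle x,\bar\theta\rangle+\alpha\|x\|_{W^{-1}}$.
> 2. Let $\omega=\min\{1,1/(n\|x\|_{W^{-1}}^2)\}$. Add $\omega xx^\top$ to $V_i$ and $\omega xy$ to $b_i$. Record the *cost* $\omega\|x\|_{W^{-1}}^2$.
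> 3. Send a ticket whenever the total cost reaches a new multiple of $1/n$. After $k$ tickets, move to the next tier.
>
> *The server* accepts from each client at most one ticket per round and $k$ in all. At the end of a round in which the tickets since the last synchronization reach $n$:
>
> 4. Collect $(V_i,b_i)$ from every client that has entered the tier. Accept a report if $V_i$ dominates its previous accepted value, $\operatorname{tr}V_i\le T$, and $V_i\preceq\rho W$. Otherwise keep the previous report, initially zero.
> 5. Set $W=I+\sum_iV_i$, $\theta=0$ and $r=\sqrt{1+NT}$.
> 6. Repeat $\lceil L\rceil$ times: let $S=\{i:\|b_i-V_i\theta\|_{W^{-1}}\le\sigma+\rho r\}$, and update
> $$\theta\leftarrow\theta+W^{-1}\Big(\sum_{i\in S}(b_i-V_i\theta)-\theta\Big),\qquad r\leftarrow r/2+\beta+f\sigma .$$
> 7. Broadcast $\bar\theta=\theta$ and $W$.

The sample weights follow He et al. (2022), and the cap on requests follows Chen et al. (2023). Step 6 is a relative of centered clipping (Karimireddy et al., 2021).

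**Theorem 6 (Regret and Communication Cost).** TierBandit has
$$\mathbb ER_T=\tilde O\big(d\sqrt{NT}+d^2f\sqrt T+dN\big).$$
The server and the honest clients send $O(dNL)$ messages of $O(d^2)$ numbers each. For explicitly listed action sets, the running time is polynomial.

The proof is in Appendix F. For fixed $d$ and $T\ge N$, this regret is optimal up to logarithms.

## 4 Conclusion

We determined, up to logarithms, the long-horizon minimax regret of federated linear bandits with Byzantine clients and arbitrary contexts. Tests at several tolerances limit the damage of each Byzantine client, and joint exploration converts this into optimal regret. We have not determined the rate for $T<d^2N^3$. It also remains open whether the optimal dependence on $d$ can be reached in polynomial time or with little communication.

## Appendix A. Technical Lemmas

In this section $\eta_s$ is conditionally $1$-sub-Gaussian, and all coefficients are predictable.

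**Lemma 7 (Abbasi-Yadkori et al., 2011).** Let $\|x_s\|\le1$ and $V_n=I+\sum_{s\le n}x_sx_s^\top$.

(a) With probability at least $1-e^{-L}$, $\|\sum_{s\le n}x_s\eta_s\|_{V_n^{-1}}^2\le2L+d\log(1+n)$ for all $n$.

(b) $\sum_{s\le n}\|x_s\|^2_{V_{s-1}^{-1}}\le2d\log(1+n)$.

(c) With probability at least $1-e^{-L}$, LinUCB on one client has regret $O(dL\sqrt T)$.

**Lemma 8.** Fix $\nu,\Lambda>0$. With probability at least $1-e^{-\Lambda}$, for all $n$,
$$\sum_{s\le n}z_s\eta_s\le\frac\nu2\sum_{s\le n}z_s^2+\frac\Lambda\nu .$$
If $\sum_sz_s^2\le v$ surely, the right side may be replaced by $\sqrt{2v\Lambda}$.

*Proof.* Apply Ville's inequality to $\exp(\nu\sum z_s\eta_s-\nu^2\sum z_s^2/2)$. For the second claim take $\nu=\sqrt{2\Lambda/v}$. ∎

**Lemma 9.** Let $v_0=0$ and $v_s=A_sv_{s-1}+z_s\eta_s\in\mathbb R^d$, where $\|A_s\|\le1$ and $\sum_s\|z_s\|^2\le\rho$ surely. With probability at least $1-e^{-L}$, $\|v_s\|^2\le5\rho L$ for all $s$.

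*Proof.* Put $h_s=\rho+\sum_{j\le s}\|z_j\|^2\le 2\rho$. Let $p$ be the scalar component of $A_sv_{s-1}$ along $z_s$. For a standard Gaussian $G$ we have $e^{a^2/2}=\mathbb Ee^{aG}$. Hence, conditionally on the past,
$$\mathbb E\exp\frac{(p+\|z_s\|\eta_s)^2}{2h_s}\le\mathbb E_G\exp\Big(\frac{Gp}{\sqrt{h_s}}+\frac{G^2\|z_s\|^2}{2h_s}\Big)=\sqrt{\frac{h_s}{h_{s-1}}}\exp\frac{p^2}{2h_{s-1}}.$$
The noise does not affect the orthogonal component, and $h_s\ge h_{s-1}$. So $\sqrt{\rho/h_s}\exp(\|v_s\|^2/2h_s)$ is a supermartingale starting at one. Ville's inequality gives $\|v_s\|^2\le4\rho(L+1)\le5\rho L$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Deterministic Bounds

By the definition of $\bar\theta_{t,i}$, we have $\sum_ew_t(e)u_{t,i}(e)=0$ for each $i$. By (1), $\lambda\sum_i|u_{t,i}(e)|\le\lambda Y<1/8$. The weights therefore stay positive and sum to one.

In a tested cluster, a running sum changes only while its clients are members, and it is then within its threshold. Since $c\ge1/N$, the bounds (1) on one step give, for all clients and at all times,
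$$F_i\le2c^2,\qquad U_i\ge-3cY,\qquad U_{ij}\le3cY^2/N.\tag{4}$$

### B.2 The Good Event

Call the fixed cluster $(\theta^\circ,H)$ and the tested clusters $(\theta^\circ,c)$ *reference clusters*. For each of them define
$$F=\sum_t\sum_{i\in H}g_{t,i}^2,\qquad \phi_{t,i}=1-4\lambda\sum_{j\in H,\,j<i}u_{t,j}\in[\tfrac12,\tfrac32].$$
Let $\mathcal G$ be the event that the following hold for all $t$ and all honest $i,j$.

- **(G1)** $|\eta_{t,i}|\le\sqrt{2L}$.
- **(G2)** $\theta^\circ\in\Theta_{t,i}$.
- **(G3)** In each tested reference cluster, $\sum_{s\le t}g_{s,i}\eta_{s,i}\ge-cY$, and $\sum_{s\le t}u_{s,i}g_{s,j}\eta_{s,j}\le cY^2/N$ for $i<j$.
- **(G4)** In each reference cluster, $\sum_{s\le T}\sum_{i\in H}\phi_{s,i}g_{s,i}\eta_{s,i}\ge-F/8-9L$.

Condition (G1) is the sub-Gaussian tail bound. For (G2), Lemma 7(a) gives $\|V_i^{-1}b_i-\theta_i^*\|_{V_i}\le\sqrt{2.1dL}+1$. Also $\|\theta^\circ-\theta_i^*\|_{V_i}\le2\epsilon\sqrt{1+T}\le3$, and $\sqrt{2.1dL}+4\le\beta$.

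For (G3) and (G4), order the honest noises by round and then by client. All coefficients are predictable, because none involves a Byzantine reward of the current round. By (1) and (4), (G3) follows from Lemma 8 with $\Lambda=L$ and $v=2c^2$ or $v=2c^2Y^2/N^2$. Condition (G4) follows with $\nu=1/9$. A union bound gives
$$\Pr(\mathcal G^c)\le7N^3Te^{-L}\le(NT)^{-2}.$$

Assume $\mathcal G$ for the rest of this appendix. Honest residuals have magnitude at most $2+\sqrt{2L}\le Y$, so they are not clipped. In a reference cluster we thus have, for $i\in H$,
$$u_{t,i}=g_{t,i}(g_{t,i}+\zeta_{t,i}+\eta_{t,i}),\qquad \zeta_{t,i}=\langle x_{t,i},\theta_i^*-\theta^\circ\rangle,\quad|\zeta_{t,i}|\le2\epsilon.\tag{5}$$

### B.3 Honest Clients Pass the Tests

**Lemma 10.** In a tested reference cluster, (T2) removes no honest client and (T3) removes at most $f$ honest clients.

*Proof.* By (4), $\sum_s|g_{s,i}\zeta_{s,i}|\le2\epsilon\sqrt{2c^2T}\le3c$. Hence (5) and (G3) give $U_i\ge-3c-cY\ge-2cY$. For honest $i<j$, expanding $u_{s,j}$ by (5) gives
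$$U_{ij}\le\frac YN(2c^2+3c)+\frac{cY^2}N\le\frac{2cY^2}N .$$
Every pair removed by (T3) therefore contains a Byzantine client. The removed pairs are disjoint. ∎

### B.4 Weights of the Reference Clusters

**Lemma 11.** Let $K=600L^2$. The fixed reference cluster has $F\le K(d+f)$. The reference cluster with tolerance $c$ has $F\le Kd+32Yfc$.

*Proof.* Put $Z_t^H=\lambda\sum_{i\in H}u_{t,i}$ and $Z_t^B=\lambda\sum_{i\in B}u_{t,i}$. We have $w_{T+1}\le1$, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Therefore
$$\log\frac1{w_1}\ge\sum_t\big(Z_t^H-2(Z_t^H)^2\big)+\sum_t\big(Z_t^B-2(Z_t^B)^2\big).\tag{6}$$

For the honest part, expanding the square gives
$$Z_t^H-2(Z_t^H)^2=\lambda\sum_{i\in H}\big(\phi_{t,i}u_{t,i}-2\lambda u_{t,i}^2\big).$$
We substitute (5) and sum over $t$. The noise term is bounded by (G4), and the others satisfy
$$\sum\phi g^2\ge\frac F2,\qquad \sum|\phi g\zeta|\le3\epsilon\sqrt{NTF}\le\frac F8+18,\qquad 2\lambda\sum u^2\le2\lambda Y^2F=\frac F8 .$$
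So the honest part of (6) is at least $\lambda(F/8-11L)$.

The Byzantine part is zero in the fixed reference cluster. In a tested cluster, (4) gives $\sum_tZ_t^B\ge-3\lambda fcY$ and
$$2\sum_t(Z_t^B)^2\le2\lambda^2\Big(2fc^2Y^2+\frac{3f^2cY^2}N\Big)\le10\lambda^2Y^2fc\le\lambda fcY .$$
So the Byzantine part is at least $-4\lambda fcY$.

There are at most $|\Theta|(N+1)^f$ fixed clusters and at most $|\Theta|N$ tested clusters. Thus $\log(1/w_1)$ is at most $(d+f)L$ and $dL$, respectively. Substituting into (6) with $1/\lambda=64L$ proves both claims. ∎

### B.5 Summing over Tolerances

By (G2), an honest member of a reference cluster is active whenever it is ready. The fixed reference cluster thus gives $\sum_{i\in H}\mathcal E_i\le K(d+f)$, which is the first bound.

Let $n(c)$ count the honest clients with $\mathcal E_i\ge c^2$. In the cluster $(\theta^\circ,c)$, each of them either reaches $F_i\ge c^2$ or is removed by (T3). Lemmas 10 and 11 give $n(c)\le f+(Kd+32Yfc)/c^2$. Since also $n(c)\le N$,
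$$c\,n(c)\le\min\{cN,Kd/c\}+33Yf\le\sqrt{KdN}+33Yf .$$

We split $\sum_{i\in H}\sqrt{\mathcal E_i}$ into three parts.

- Terms below the smallest tolerance contribute at most $2$.
- Terms in $[c,2c)$ contribute at most $2c\,n(c)$, and there are at most $L$ tolerances.
- Terms that are at least $1$ contribute at most $\min\{K(d+f),\sqrt{NK(d+f)}\}$. This is at most $2Kf$ if $d\le f$, and at most $\sqrt{2KdN}$ otherwise.

The total is $O(L^2D)$. ∎

## Appendix C. Proof of Lemma 2

We drop the index $t$. By the minimax theorem, it suffices to respond to an arbitrary distribution $\mu$ on $\mathcal M$.

**The response.** Draw $m'=(\theta',S')\sim\mu$, and let every $i\in S'$ play $a_i(\theta')$. Every other ready client $i$ plays $a_i(\theta'')$, where $\theta''$ is drawn afresh from $\mu$ conditioned on $i\in S$. If that event has probability zero, it plays any candidate.

Let $m=(\theta,S)\sim\mu$ be independent of these draws. Define $h_i(m',m)=\langle a_i(\theta'),\theta-\bar\theta_i\rangle$. Then
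$$\langle a_i(\theta)-x_i,\theta\rangle=h_i(m,m)-g_i+\langle a_i(\theta)-x_i,\bar\theta_i\rangle .$$
Given $i\in S$, the vectors $x_i$ and $a_i(\theta)$ have the same law. The last term thus has conditional mean zero, and
$$\mathbb E\sum_{i\in S}\langle a_i(\theta)-x_i,\theta\rangle\le\mathbb E\sum_{i\in S}h_i(m,m)+\sqrt{\mathbb EQ}.\tag{7}$$

**A random coalition.** Let $J$ contain each ready client independently with probability $q=1/(f+1)$. Since $|\mathcal R\setminus S|\le f$,
$$\pi(S):=\Pr(J\subseteq S)\ge(1-q)^f\ge1/e .$$
Given $J\subseteq S$, the members of $S$ still belong to $J$ independently with probability $q$. Define
$$M_J(m',m)=\frac{\mathbf 1\{J\subseteq S'\}\mathbf 1\{J\subseteq S\}}{\pi(S)}\sum_{i\in J}h_i(m',m).$$
Then $\mathbb E_JM_J(m,m)=q\sum_{i\in S}h_i(m,m)$.

**Rank.** We have
$$\sum_{i\in J}h_i(m',m)=\Big\langle\sum_{i\in J}a_i(\theta'),\theta\Big\rangle-\sum_{i\in J}\langle a_i(\theta'),\bar\theta_i\rangle .$$
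The last sum does not depend on $m$, so $M_J$ has rank at most $d+1$. Apply $\operatorname{tr}A\le\sqrt{\operatorname{rank}A}\,\|A\|_F$ to the matrix with entries $\sqrt{\mu(m')\mu(m)}M_J(m',m)$. Averaging over $J$ with Jensen's inequality gives
$$q\,\mathbb E\sum_{i\in S}h_i(m,m)\le\sqrt{(d+1)\,\mathbb EM_J(m',m)^2}.$$

If $J\subseteq S'$, then $h_i(m',m)=g_i$ for all $i\in J$. Therefore
$$\mathbb E_JM_J(m',m)^2\le\frac1{\pi(S)}\Big[q^2\Big(\sum_{i\in S}|g_i|\Big)^2+q\sum_{i\in S}g_i^2\Big]\le e\,q^2Q .$$
So (7) is at most $(1+\sqrt{e(d+1)})\sqrt{\mathbb EQ}\le4\sqrt{d\,\mathbb EQ}\le4d/\gamma+\gamma\,\mathbb EQ$. ∎

## Appendix D. Proof of Theorem 3

Let $r_{t,i}=\langle a_{t,i}(\theta^\circ)-x_{t,i},\theta^\circ\rangle\in[0,2]$. The true regret of an honest client in a round is at most $r_{t,i}+4\epsilon$, and these corrections total at most $4\sqrt{NT}$. The event $\mathcal G^c$ contributes $O(1)$ in expectation.

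**Exploration rounds.** On $\mathcal G$, suppose that $i\in H$ explores with $x=a_{t,i}(\theta)$, where $\theta\in\Theta_{t,i}$. The action $a_{t,i}(\theta^\circ)$ is also a candidate, and $x$ has the largest norm among candidates. Hence
$$r_{t,i}\le\langle a_{t,i}(\theta^\circ)-x,\theta^\circ-\theta\rangle\le4\beta\|x\|_{V_i^{-1}}\le8N\beta^2\|x\|_{V_i^{-1}}^2 .$$
The last step uses the exploration condition. By Lemma 7(b), these rounds cost $O(d^2N^2L^2)$ over all clients.

**Ready rounds.** Let $I_t$ indicate that $\theta^\circ\in\Theta_{t,i}$ for all $i\in H$. If $I_t=1$, then $m_t=(\theta^\circ,H\cap\mathcal R_t)$ belongs to $\mathcal M_t$. Both $I_t$ and $m_t$ are determined before the server's draw, so Lemma 2 gives
$$\mathbb E\sum_tI_t\sum_{i\in H\cap\mathcal R_t}r_{t,i}\le\frac{4dT}\gamma+\gamma\,\mathbb E\sum_tI_tQ_t(\mathbf x_t,m_t).$$
On $\mathcal G$, every $I_t$ equals one. Minkowski's inequality and Theorem 1 then give
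$$\sum_tQ_t\le\Big(\sum_{i\in H}\sqrt{\mathcal E_i}\Big)^2+(f+1)\sum_{i\in H}\mathcal E_i=O(L^4D^2),$$
where we used $(f+1)(d+f)\le dN+2f^2$. Off $\mathcal G$, readiness still gives $I_tQ_t\le2$, which adds at most $2$ to $\mathbb E\sum_tI_tQ_t$.

With our choice of $\gamma$, the ready rounds cost $O(L^2D\sqrt{dT})$. Finally, $D\sqrt{dT}=d\sqrt{NT}+f\sqrt{dT}$. ∎

## Appendix E. Proof of Theorem 4

It suffices to prove each term separately.

**The first term.** Consider the unit ball with standard Gaussian noise and horizon $n\ge d/2$. Every learner has expected regret at least $d\sqrt n/(16\sqrt3)$ for some $\theta$ with $\|\theta\|^2=d^2/(48n)$ (Lattimore and Szepesvári, 2020, Theorem 24.2). One learner with $n=NT$ can simulate an honest federation.

**The second term.** Let $f\ge1$, and set
$$\kappa=\frac f{32N},\qquad\Lambda=\log(16NT),\qquad\Delta=\frac{\kappa}{8\Lambda}\sqrt{\frac dT},\qquad\tau=\Delta\sqrt{\frac{2\Lambda}d}=\frac\kappa{4\sqrt{2\Lambda T}}.$$
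Draw $\theta$ uniformly from $\{\pm\Delta/\sqrt d\}^d$. Make each client Byzantine independently with probability $\kappa$. Honest rewards lie in $\{\pm1\}$ and have mean $\langle x,\theta\rangle$. Byzantine clients follow the protocol on fabricated rewards, which we now define.

For every client put
$$\ell_{t,i}=\prod_{s\le t}\big(1+y_{s,i}\langle x_{s,i},\theta\rangle\big),\qquad\tilde\ell_{t,i}=\frac{1-(1-\kappa)\ell_{t,i}}\kappa .$$
Call $i$ *safe* at $t$ if $\ell_{s-1,i}(1+|\langle x_{s,i},\theta\rangle|)\le1+\kappa$ for all $s\le t$. While safe, a Byzantine client chooses each value of $y_{t,i}\in\{\pm1\}$ with probability $\tilde\ell_{t,i}/(2\tilde\ell_{t-1,i})$. These two numbers are positive and sum to one. Afterwards it uses fair signs.

Let $P_0$ be the law under which all rewards are fair signs. Given $\theta$ and $B$, a transcript in which all clients stay safe has density $\prod_{i\in H}\ell_{T,i}\prod_{i\in B}\tilde\ell_{T,i}$ with respect to $P_0$. Averaging over $B$ gives
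$$\prod_i\big((1-\kappa)\ell_{T,i}+\kappa\tilde\ell_{T,i}\big)=1 .$$
So any event about $\theta$ and the transcript that implies safety has the same probability as under $P_0$.

Under $P_0$, the transcript is independent of $\theta$. We use three events.

1. All $|\langle x_{t,i},\theta\rangle|\le\tau$. By Hoeffding's inequality, this fails with probability at most $2NTe^{-\Lambda}=1/8$.
2. For each client, all partial sums of $y_{s,i}\langle x_{s,i},\theta\rangle\mathbf 1\{|\langle x_{s,i},\theta\rangle|\le\tau\}$ are at most $\tau\sqrt{2T\Lambda}=\kappa/4$. By Lemma 8, this fails with probability at most $1/16$.
3. $\sum_{t,i}\langle x_{t,i},\theta\rangle\le0$. By symmetry, this has probability at least $1/2$.

The first two events imply safety, because $\kappa/4+\tau\le\kappa/2\le\log(1+\kappa)$. All three therefore hold with probability at least $5/16$ in the actual process. By Markov's inequality, $\Pr(|B|>f/4)\le1/8$.

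Each pull has gap $\Delta-\langle x,\theta\rangle\in[0,2\Delta]$. So with probability at least $3/16$ we have both $|B|\le f/4$ and
$$R_T\ge NT\Delta-2|B|T\Delta\ge NT\Delta/2 .$$
Hence some fixed $\theta$ and $B$ with $|B|\le f$ give $\mathbb ER_T\ge3NT\Delta/32=\Omega(f\sqrt{dT}/\Lambda)$. ∎

## Appendix F. Proof of Theorem 6

**Tier sizes.** Suppose inductively that at most $n$ clients enter the tier of capacity $n$. The matrix $W$ only increases, and an honest client's total cost is at most $\rho$. Thus $\operatorname{tr}(W^{-1}V_i)\le\rho$, and honest reports are always accepted.

At most $2n$ tickets arrive between consecutive synchronizations. An honest client that sends $j$ of them incurs cost at most $(j+1)/n$. The total honest cost $z$ of such an epoch is therefore at most $3$.

At the next synchronization, $\log\det W$ grows by at least $\log(1+z)\ge z/3$. Add a notional synchronization at the end of the horizon. Since $W\preceq(1+NT)I$,
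$$\text{total honest cost in the tier}\le3d\log(1+NT)\le0.3\,dL.\tag{8}$$
An honest client that leaves has paid at least $k/n$, so at most $0.15n$ honest clients leave. Also $f\le n/4$. Thus at most $n/2$ clients leave, which completes the induction.

**Confidence ellipsoids.** For honest $i$, write
$$\xi_i=b_i-V_i\theta^*=\sum\omega x\eta+V_i(\theta_i^*-\theta^*).$$
Apply Lemma 9 with $A_s=W_s^{-1/2}W_{s-1}^{1/2}$ and $z_s=\omega W_s^{-1/2}x$, where $W_s$ is the matrix in use in round $s$. It bounds the noise part of $\|\xi_i\|_{W^{-1}}$ by $\sqrt{5\rho L}$. Lemma 7(a), with features $\sqrt\omega x$ and noise $\sqrt\omega\eta$, bounds the noise part of $\|\sum_{i\in H}\xi_i\|_{W^{-1}}$ by $\sqrt{2.1dL}$.

Next, $\|\theta_i^*-\theta^*\|_{V_i}^2\le1/N$. By Cauchy–Schwarz, the remaining parts of these two norms are at most $\sqrt\rho$ and $1$. So with probability at least $1-(NT)^{-2}$, at every synchronization of every tier,
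$$\|\xi_i\|_{W^{-1}}\le\sigma\quad(i\in H),\qquad\Big\|\sum_{i\in H}\xi_i-\theta^*\Big\|_{W^{-1}}\le\beta .$$

We claim that Step 6 maintains $\|\theta-\theta^*\|_W\le r$, which holds initially. Every stored report satisfies $\|V_iv\|_{W^{-1}}\le\rho\|v\|_W$. So all honest clients of the tier belong to $S$, and the next iterate $\theta^+$ satisfies
$$W(\theta^+-\theta^*)=\Big(\sum_{i\in H}\xi_i-\theta^*\Big)+\sum_{i\in B}V_i(\theta-\theta^*)+\sum_{i\in S\cap B}(b_i-V_i\theta).$$
Since $f\rho\le1/4$,
$$\|\theta^+-\theta^*\|_W\le\beta+f\sigma+2f\rho r\le r/2+\beta+f\sigma .$$
This proves the claim. After $\lceil L\rceil$ iterations we have $\|\bar\theta-\theta^*\|_W\le\alpha$. The initial model satisfies this bound too.

**Regret.** A round with $\omega<1$ has cost exactly $1/n$. By (8), there are at most $ndL$ such rounds, each with regret at most $2$.

Every other round has regret at most $2\alpha\|x\|_{W^{-1}}+2\epsilon$, by optimism. By (8) and Cauchy–Schwarz, the first terms sum to at most
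$$2\alpha\sqrt{nTdL}=O\big(dL\sqrt{nT}+fdL^{3/2}\sqrt T\big).$$
There are at most $L$ tiers, their capacities decrease geometrically, and the $\epsilon$ terms total at most $2\sqrt{NT}$.

At most $4f(k+1)$ clients ever run LinUCB alone. By Lemma 7(c), they contribute $O(d^2fL^2\sqrt T)$. The failure events contribute $O(1)$ in expectation. Adding these terms gives the regret bound.

**Communication cost.** A tier accepts at most $nk$ tickets, so it synchronizes at most $k$ times, with $O(n)$ messages each time. Each client also receives the current model on entering a tier. Summing over tiers gives $O(kN)=O(dNL)$ messages. Every step consists of matrix arithmetic or a scan of an action set. ∎

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- E. Blaser, C. Li, H. Wang. Federated linear contextual bandits with heterogeneous clients. AISTATS, 2024.
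- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
- Y. Chen, X. Zhang, K. Zhang, M. Wang, X. Zhu. Byzantine-robust online and offline distributed reinforcement learning. AISTATS, 2023.
- P. Christiano. Collaborative prediction with expert advice. arXiv:1603.06265, 2016.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. STOC, 1997.
- J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.
- A. Jadbabaie, H. Li, J. Qian, Y. Tian. Byzantine-robust federated linear bandits. arXiv:2204.01155, 2022.
- S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.
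- S.-J. Kim. Multi-task linear regression without eigenvalue lower bounds: Adaptivity, robustness, and safety. arXiv:2605.17126, 2026.
- J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. Coordinated attacks against contextual bandits: Fundamental limits and defense mechanisms. ICML, 2022.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- A. Mitra, A. Adibi, G. Pappas, H. Hassani. Collaborative linear bandits with adversarial agents: Near-optimal regret bounds. NeurIPS, 2022.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
- Y. Wang, J. Hu, X. Chen, L. Wang. Distributed bandit learning: Near-optimal regret with efficient communication. ICLR, 2020.
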